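# A short proof of linear-time resource allocation on stream processing fork trees, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Tang, Xia and Zhang (2009) study how to divide a CPU budget among the units of a stream processing network so as to maximize weighted throughput. Their main theorem states that a backward shrink algorithm solves the problem on trees in linear time. We show that the theorem is false as printed: the algorithm is not optimal on a tree with four processing units. We then give a short proof of a corrected theorem. On fork trees, where each unit has one input stream and which are the trees on which their algorithm is defined, a different shrinking rule finds an optimal allocation in $O(|\mathcal E|)$ arithmetic operations, for every source rate and every budget. For trees in which units may join several streams, we obtain $O((K+1)|\mathcal E|)$ operations, where $K$ is the number of rate-limited sources.

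**Keywords** Stream processing · Resource allocation · Tree knapsack · Linear-time algorithm

## 1 Introduction

Monitoring, trading and sensor applications pass data through networks of processing units that draw on one pool of CPU. A unit can work only as fast as its predecessors supply it. CPU spent upstream may therefore benefit many outputs at once, and the outputs cannot be valued separately.

Liu et al. (2009) formulate the allocation problem as a linear program. Their main result, Theorem 5, asserts that for trees it is solved in linear time by repeatedly replacing two sibling leaves, or a leaf and its parent, by one node. These replacements are defined for units with a single input. We call trees made of such units *fork trees*.

That statement cannot be proved, because Example 1 below refutes it. What we prove is its algorithmic conclusion, with a different algorithm: the problem is solvable in linear time on every fork tree, with no restriction on the source rate or the budget. The idea is that a unit with at most one child is confined between two values, those of its parent and its child. One test at a median price sends half of these units to an end of their ranges, where they can be eliminated. The only outside result we use is linear-time median selection.

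After rescaling, the fork tree problem is the linear relaxation of the tree knapsack problem (Johnson and Niemi 1983). Merging nodes by their ratios goes back to Horn (1972), and searching by medians is familiar from Balas and Zemel (1980) and Megiddo (1983). Dose et al. (2026) treat all prices at once on directed forests, in $O(n\log n)$ time for in-trees and out-trees. With an unlimited source, the problem amounts to finding a rooted subtree of maximum ratio. Klau et al. (2003) solve this in $O(n\log n)$ time, and Carlson and Eppstein (2006) in $O(n)$ time.

The last paper is the closest to ours. The bottom-up test, the pruning and merging moves, and the count of nodes with at most one child all appear there. Its algorithm maintains an interval around the optimal ratio, takes the median over the nodes in that interval, and is analysed with a potential function. We take the median over the nodes with at most one child instead. Every round then removes a quarter of the tree by itself, so the interval and the potential are not needed. A short exchange argument justifies all the moves and also covers a finite source rate.

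Section 2 recalls the model, and Sect. 3 gives a normal form and the exchange lemma. Section 4 briefly covers the single output case. Section 5 contains the counterexample and the corrected theorem, whose proof depends only on Sect. 3. Section 6 treats trees with joins, and Sect. 7 concludes.

## 2 Model

The network is a connected directed acyclic graph $G=(\mathcal N,\mathcal E)$. Its nodes are sources $\mathcal I$, processing units $\mathcal P\neq\emptyset$ and sinks $\mathcal O$. The only edge at a source leaves it, and the only edge at a sink enters it. Every unit has a predecessor and a successor.

Given CPU $x_j$, unit $j$ consumes flow $\alpha_i^jx_j$ from each predecessor $i$ and produces flow $\beta_k^jx_j$ for each successor $k$. Source $i$ supplies at most $\lambda_i\in(0,\infty]$, flow into sink $k$ has unit value $w_k$, and the budget is $R$. All parameters are positive. The problem is

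$$
\begin{aligned}
\text{(LP)}\qquad \max\quad&\sum_{(j,k)\in\mathcal E,\ k\in\mathcal O}w_k\beta_k^jx_j\\
\text{s.t.}\quad&\sum_{j\in\mathcal P}x_j\le R,\qquad x\ge0,\\
&\alpha_i^jx_j\le\lambda_i&&(i,j)\in\mathcal E,\ i\in\mathcal I,\\
&\alpha_i^jx_j\le\beta_j^ix_i&&(i,j)\in\mathcal E,\ i,j\in\mathcal P.
\end{aligned}
$$

We call $G$ a *tree* if its underlying undirected graph is a tree. It is a *fork tree* if, in addition, every unit has exactly one predecessor. A fork tree has one source.

Running times count arithmetic operations and comparisons. A median of $n$ numbers can be found in $O(n)$ time (Blum et al. 1973). At least half of the numbers are no smaller than it, and at least half are no larger.

## 3 The static problem on a tree

Let $G$ be a tree. As there are no cycles, one traversal gives numbers $s_j>0$ with $\alpha_i^js_j=\beta_j^is_i$ on every edge $(i,j)$ between units. Substitute $x_j=s_jy_j$. The constraint on such an edge becomes $y_j\le y_i$, the CPU used is $s\cdot y$, and the return is $p\cdot y$ for a vector $p\ge0$.

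Let $u_j$ be the least of $R/\min_i s_i$ and the bounds $\lambda_i/(\alpha_i^js_j)$ imposed by sources $i$ feeding $j$. The first of these bounds is implied by the budget, and serves only to make $u_j$ finite. Then (LP) maximizes $p\cdot y$ subject to $s\cdot y\le R$ over the polytope

$$
Q=\{y:\ 0\le y_j\le u_j,\quad y_j\le y_i\ \text{ for each edge }(i,j)\text{ between units}\}.
$$

This polytope has a greatest element $\hat y$, obtained by propagating the upper bounds downstream. Put $B=\min(R,s\cdot\hat y)$. No feasible point uses more CPU than $B$, and moving a point toward $\hat y$ does not lower its return. It therefore suffices to solve

$$
\text{(P)}\qquad\max\{p\cdot y:\ y\in Q,\ s\cdot y=B\}.
$$

This reduction takes $O(|\mathcal E|)$ time.

For a real *price* $\theta$, write $L(y)=p\cdot y-\theta\,s\cdot y$. By a *maximizer* we mean a maximizer of $L$ over all of $Q$. The next lemma holds for any polytope $Q$ and any vectors $p,s$. Part (a) is the usual Lagrangian sufficiency principle.

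**Lemma 1**

(a) *A maximizer $z$ with $s\cdot z=B$ is optimal for* (P).

(b) *Let $y$ be optimal for* (P)*, and suppose every maximizer $z$ has $s\cdot z<B$. Then no $y'\in Q$ has both $s\cdot y'>B$ and $L(y')\ge L(y)$. The same holds with the two strict inequalities reversed.*

*Proof* On the feasible set of (P), $L$ differs from the return by a constant. This gives (a). In (b), $y$ is not a maximizer, so a maximizer $z$ has $L(z)>L(y)$. If $y'$ existed, the segment from $y'$ to $z$ would meet the hyperplane $s\cdot y=B$ at a point strictly between its ends. That point would be feasible and better than $y$. □

## 4 A single output stream

For completeness we restate the other linear-time result of Liu et al., their Theorem 1. It is unaffected by our counterexample, and the argument below is a condensed form of theirs.

**Proposition 1** *If $G$, not necessarily a tree, has only one sink, then* (LP) *can be solved in $O(|\mathcal E|)$ time.*

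*Proof* Let $N$ be the unit feeding the sink. Set $m_N=1$ and, for the other units in reverse topological order, $m_i=\max_{(i,j)\in\mathcal E}\alpha_i^jm_j/\beta_j^i$. By induction in that order, every feasible $x$ satisfies $x\ge x_Nm$.

Each vector $tm$ with $t\ge0$ satisfies the constraints between units. Let $t^*$ be the largest $t$ for which it also satisfies the budget and source constraints. Since $x_Nm\le x$ satisfies these too, $x_N\le t^*$. The return is a positive multiple of $x_N$, so $t^*m$ is optimal. □

## 5 Multiple output streams: fork trees

We first show why backward shrink has to be replaced.

**Example 1** Let all $\alpha$ and $\beta$ equal 1, and let $\lambda=\infty$ and $R=12$. The source feeds unit 1, unit 1 feeds unit 2, and unit 2 feeds units 3 and 4. Units 3 and 4 feed sinks of weights 5 and 2, respectively.

Backward shrink must begin with the sibling leaves 3 and 4. Since $5/2>2$, case (i) of Theorem 3 of Liu et al. applies and discards unit 4. With $x_4=0$, the constraints $x_3\le x_2\le x_1$ and the budget give $x_3\le4$, so the return is at most 20. But $x=(3,3,3,3)$ is feasible and returns 21. Hence their Theorem 5 is false.

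Changing the formulas of that step would not help. Remove unit 1 and let the source feed unit 2 directly. Then

$$
5x_3+2x_4\le\tfrac52(x_2+x_3)+2x_4\le30-\tfrac12x_4,
$$

and $x_2=x_3=6$, $x_4=0$ returns 30. Now every optimum has $x_4=0$. Thus no rule that sees only the fork $\{2,3,4\}$ can decide whether unit 4 should run.

The source rate matters too. In the three-unit network take $\lambda=1$ and $R=3$. Running every unit returns 7, whereas $x_4=0$ allows at most 5. This contradicts their Theorem 2.

We shall make the decisions by comparison with a price tested on the whole tree. Drop the sinks, call the source node $0$, number the units $1,\dots,n$, and let $\pi(j)$ be the parent of $j$. Fix $y_0=U$, where $U$ is the bound $u_j$ of the unit fed by the source. Then

$$
Q=\{(y_1,\dots,y_n):\ 0\le y_j\le y_{\pi(j)}\text{ for all }j\}.
$$

We solve every feasible instance of (P) of this form with $s>0$, allowing node $0$ to have any number of children.

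**Lemma 2** *For each price $\theta$, one can find in $O(n)$ time maximizers $\underline z$ and $\overline z$ such that every maximizer $z$ satisfies $\underline z\le z\le\overline z$.*

*Proof* Write $a^+=\max(a,0)$ and compute, from the leaves up,

$$
d_j=p_j-\theta s_j+\sum_{c:\ \pi(c)=j}d_c^+ .
$$

Substituting for $p_j-\theta s_j$ gives

$$
L(y)=U\sum_{j:\ \pi(j)=0}d_j^+\;-\;\sum_{j=1}^n\bigl(d_j^+y_{\pi(j)}-d_jy_j\bigr).
$$

Each term of the last sum is nonnegative on $Q$. All of them vanish exactly when $y_j=y_{\pi(j)}$ wherever $d_j>0$, and $y_j=0$ wherever $d_j<0$. Such points are built from the root down, so they exist and are precisely the maximizers. Choosing $y_j=0$ wherever $d_j=0$ gives the least one. Choosing $y_j=y_{\pi(j)}$ there gives the greatest. □

Let $J$ be the set of units with at most one child. For $j\in J$, let $y_j^\uparrow=y_{\pi(j)}$, and let $y_j^\downarrow$ be the value of the child of $j$, or zero if $j$ is a leaf. With the other coordinates of a point of $Q$ held fixed, $y_j$ can take any value in the range

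$$
y_j^\downarrow\le y_j\le y_j^\uparrow .\tag{1}
$$

If we require $y_j$ to equal one end of this range, we can eliminate it by substitution. Delete $j$, attach its child (if any) to $\pi(j)$, and add $(p_j,s_j)$ to the data of the unit whose value $y_j$ equals. If $y_j$ equals one of the constants $U$ or zero, subtract $s_jy_j$ from $B$ instead. This takes constant time and leaves an instance of the same form. No node gains in its number of children.

**Algorithm 1** (Median shrink)

1. If $n=0$, stop. Otherwise let $\theta$ be a median of the ratios $p_j/s_j$, $j\in J$, and compute $\underline z$ and $\overline z$.
2. If $s\cdot\underline z\le B\le s\cdot\overline z$, return a point $z$ of the segment $[\underline z,\overline z]$ with $s\cdot z=B$.
3. If $s\cdot\overline z<B$, impose $y_j=y_j^\uparrow$ for all $j\in J$ with $p_j/s_j\ge\theta$. If $s\cdot\underline z>B$, impose $y_j=y_j^\downarrow$ for all $j\in J$ with $p_j/s_j\le\theta$.
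4. Eliminate these units one at a time, solve the smaller instance recursively, and recover the eliminated values in reverse order.

The equations imposed in one round all point in the same direction. So after each elimination the remaining ones keep their form, with parent and child read in the current tree.

**Theorem 1** *On every fork tree, for every source rate $\lambda\in(0,\infty]$ and every budget $R>0$, Algorithm 1 applied to* (P) *yields an optimal solution $x_j=s_jy_j$ of* (LP) *in $O(|\mathcal E|)$ time.*

*Proof* A point returned in step 2 is a convex combination of maximizers, so it is optimal by Lemma 1(a).

Otherwise, let $y$ be an optimal solution of (P). We claim that $y$ satisfies every equation imposed in step 3. Suppose it violates the equation for $j$. Move $y_j$ to the prescribed end of the range (1), obtaining $y'\in Q$. The coefficient $p_j-\theta s_j$ is nonnegative if the move is upward and nonpositive if it is downward, so $L(y')\ge L(y)$. In the upward case $s\cdot y'>B$, while every maximizer $z$ has $s\cdot z\le s\cdot\overline z<B$. In the downward case $s\cdot y'<B$, while every maximizer has $s\cdot z\ge s\cdot\underline z>B$. Both cases contradict Lemma 1(b).

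Hence the smaller instance is feasible, and its optimal solutions extend to optimal solutions of (P). Correctness follows by induction on $n$.

At most $n/2$ units have two or more children, so $|J|\ge n/2$. Step 3 selects at least half of $J$. Each round thus takes $O(n)$ time and leaves at most $3n/4$ units, and the total time is $O(n)$. □

In Example 1 the first round has $J=\{1,3,4\}$, $\theta=2$ and $\overline z=0$. It merges both leaves into unit 2. Two more rounds give the optimum $(3,3,3,3)$.

## 6 General trees

The definition of a tree in Liu et al. allows units with several inputs, although their algorithm has no step for such units. Lemma 1 also applies in this case.

**Theorem 2** *Let $G$ be any tree, and let $K$ be the number of sources with finite rate. Then* (LP) *can be solved in $O((K+1)|\mathcal E|)$ time. In particular, the time is linear when $K$ is bounded.*

*Proof* See Appendix A. □

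The proof combines median search with tree contraction (Miller and Reif 1985). It is close in spirit to the linear-time parametric search of Fernández-Baca and Slutzki (1997) on graphs of bounded tree-width, but does not use their results.

## 7 Concluding remarks

Backward shrink is not optimal, because the best use of a subtree depends on the rest of the network. Its linear time bound can nevertheless be achieved on all fork trees by testing one median price per round. The replacement makes $O(\log n)$ rounds over a shrinking tree and needs a global median in each, so it is not a single local sweep. We have not proved a linear bound for trees with joins and an unbounded number of rate-limited sources.

## Appendix A: Proof for Theorem 2

*Reduction to labellings.* Let $t_1<\dots<t_h$ be the distinct values of the $u_j$, and put $t_0=0$. Then $h\le K+1$. Form a forest from $h$ copies of the tree on $\mathcal P$. Call a 0–1 labelling $z=(z^1,\dots,z^h)$ *allowed* if $z_j^l\le z_i^l$ on each edge $(i,j)$, and $z_j^l=0$ whenever $u_j<t_l$.

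For allowed $z$, the point $y(z)=\sum_l(t_l-t_{l-1})z^l$ lies in $Q$. Conversely, given $y\in Q$, choose $\tau_l$ uniformly from $[t_{l-1},t_l)$ and set $z_j^l=1$ exactly when $y_j>\tau_l$. This labelling is allowed, and the mean of $y(z)$ is $y$. So $Q$ is the convex hull of the points $y(z)$, and (P) is a case of the following problem.

> Each vertex and each edge of a forest has a table. For each 0–1 labelling of that vertex, or of the ends of that edge, the table gives either a pair (cost, return) or the entry "forbidden". A labelling of the forest is allowed if it meets no forbidden entry, and its cost and return are the sums of its entries. Find a probability distribution on allowed labellings with mean cost $B$ and maximum mean return.

Lemma 1 applies to this problem, with the simplex of distributions as the polytope. We show that a feasible instance with $\nu$ vertices has an optimum on at most two labellings, which can be found in $O(\nu)$ time. The case $\nu=0$ is trivial.

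*Testing a price.* Root each component. Working from the leaves up, compute the best labelling of each subtree for each label of its top vertex, comparing first by $L=\text{return}-\theta\cdot\text{cost}$ and then by cost. In $O(\nu)$ time this finds a cheapest and a most expensive labelling among those maximizing $L$. If $B$ lies between their costs, a mixture of the two is optimal and we stop. Otherwise all maximizers cost less than $B$, or all cost more.

*Settling choices.* At least half the vertices of a forest have degree at most two. Two-colouring the forest gives an independent set $S$ of at least $\nu/4$ such vertices.

A *choice* is a vertex $v\in S$ together with a labelling of its neighbours, so there are at most $4|S|$ choices. Each has two options, the two labels of $v$. The cost and return of an option are summed from the tables of $v$ and its edges.

If one option is forbidden, settle the choice by taking the other. If both are forbidden, settle it as forbidden. If the two costs are equal, take an option of maximum return. Every other choice has a threshold $r$, its difference in return divided by its difference in cost.

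Test a median $\theta$ of the thresholds of the unsettled choices. Suppose all maximizers cost less than $B$. Then no optimal distribution uses the cheaper option of a choice with $r\ge\theta$. Indeed, switching that option in a labelling of positive probability would raise the mean cost without lowering $L$, contrary to Lemma 1(b). Symmetrically, if all maximizers cost more than $B$, no optimum uses the more expensive option of a choice with $r\le\theta$.

Each test therefore settles at least half of the unsettled choices. After three tests at most $|S|/2$ remain, so at least $|S|/2\ge\nu/8$ vertices of $S$ have all their choices settled.

*Shrinking.* Some optimum follows all the settled choices. To see this, take any optimum and switch the equal-cost options where necessary. The switches do not affect other choices, because $S$ is independent.

Now delete each fully settled vertex with its edges, and record its selected options as a table on its neighbours. With two neighbours, put this table on a new edge between them. With one, add it to that neighbour's table. With none, subtract the selected cost from $B$.

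The result is a feasible instance on a forest with at most $7\nu/8$ vertices. Its optimal solutions extend to optimal solutions of the original instance by the recorded options. A round, including the extension of two labellings, takes $O(\nu)$ time, so the whole recursion does too. Finally, $\nu=h|\mathcal P|=O((K+1)|\mathcal E|)$, and the mean of $y(z)$ solves (P). □
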